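\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Circ}{\mathit{Circ}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\cons}{\mathit{cons}}
\newcommand{\head}{\mathit{head}}
\newcommand{\body}{\mathit{body}}
\newcommand{\up}{{\uparrow}}
\newcommand{\nm}{\mathrel|\joinrel\sim}

\title{Interpolation for Nonmonotonic Reasoning:\\
Short Propositional Proofs and First-Order Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Amir's interpolation theorem for circumscription} \cite{Amir}
asserts that a conclusion drawn by circumscribing a theory can still be
drawn after the theory is cut down to its classical consequences about
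the query symbols and the minimized predicates. A converse is asserted
when no symbol of the theory is fixed. We derive both directions from
one exchange of existential quantifiers. This proves the theorem in full
for propositional logic, infinite theories included. In first-order
logic the same proof works if the interpolant may be second-order, or if
only finite structures are considered, or if every model of the retained
consequences expands to a model of the theory. The unrestricted
first-order theorem is false: we refute each direction, for every choice
of first-order interpolant. We also give short proofs of Amir's main
theorems for finite propositional default theories (cautious entailment)
and for finite propositional logic programs (brave entailment from
consistent answer sets).
\end{abstract}

\section{Introduction}

Craig's theorem \cite{Craig} routes every classical entailment through
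the vocabulary that its premise and conclusion share. Amir \cite{Amir}
stated analogues for circumscription, default logic and logic programs.
We cite his results by their numbers in the arXiv version, prefixed
with~A.

His central result concerns circumscription, and is stated for both
propositional logic and first-order logic (FOL). Let $\gamma$ be the set
of consequences of a theory $T$ that use only those symbols of $T$ that
occur in $\varphi$ or in $P$. Theorem~A3.8 asserts that
\begin{equation}\label{eq:main}
 \Circ[T;P;Q]\models\varphi
 \quad\Longrightarrow\quad
 \Circ[\gamma;P;Q]\models\varphi .
\end{equation}
Theorem~A3.11 adds the converse, uniformly over a query signature, when
all symbols of $T$ lie in $P\cup Q$. Theorems A3.7, A3.9 and A3.10 are
the versions in which $T$ is accompanied by a second theory.

In this paper we show that these statements come down to the quantifier
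law
\[
 \exists H\,A\ \land\ \forall H\,B\ \models\ \exists H\,(A\land B),
\]
where $H$ is the set of discarded symbols and $B$ expresses minimality.
The law is an equivalence when $B$ does not depend on $H$, and this gives
the converse (Theorem~\ref{thm:main}). It remains only to identify
$\gamma$ with $\exists H\,T$. In propositional logic this is always
possible, so all five theorems follow. The converse needs only that the
\emph{discarded} symbols vary.

We do not prove the unrestricted FOL statements, because they are false.
Theorems~\ref{thm:false1} and~\ref{thm:false2} refute the two directions
with finite theories, even if $\gamma$ may be any set of first-order
consequences in the permitted signature. The statements do hold over
finite structures, and over all structures when every model of $\gamma$
expands to a model of $T$. For the two-theory form of (\ref{eq:main}),
required for all accompanying theories, this expansion condition is also
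necessary (Theorem~\ref{thm:exact}).

Amir lists two further main theorems, both in a finite propositional
setting: cautious interpolation for default logic and brave interpolation
for logic programs. We prove them directly from the definitions in
Sections~\ref{sec:dl} and~\ref{sec:lp}. For the second we take answer
sets to be consistent, and show that this is needed.

The ingredients of our main argument are known. Forgetting by existential
quantification is studied by Lin and Reiter \cite{LR}, and its difference
from keeping first-order consequences by Zhang and Zhou \cite{ZZ}.
Lifschitz \cite{Lif} eliminated varied symbols by quantifying them, and
the converse direction of our argument is essentially his observation.
The operator $\up$ below is a form of the \emph{raising} operator of
Wernhard \cite{Wer}, who develops its interaction with projection. Wang
et al.\ \cite{WWWZ} study forgetting in propositional circumscription. We
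claim no novelty for the quantifier manipulations themselves. Our
contribution is to reduce Amir's theorems to them and to show where those
theorems fail.

Amir's own proof uses Craig's theorem, a theorem on elementary
extensions, two lemmas, and a separate argument about minimal models for
each direction. The closest alternative is due to Gabbay and Schlechta
\cite[Section~4.3]{GS}. In an abstract propositional setting they also
interpolate by projection, and derive the forward direction from product
laws for minimal models, which they connect with smooth componentwise
orders. Our proof needs none of these tools, and one calculation gives
both directions. Other forms of interpolation for answer sets are treated
in \cite{GPV}.

\section{Logical Preliminaries}

A \emph{theory} is any set of sentences. We write $L(T)$ for the
nonlogical symbols of $T$, $\Lang(L)$ for the sentences over a signature
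$L$, and $\Lang(T)$ for $\Lang(L(T))$. The classical consequences of $T$
are $\Cn(T)$, and $\Cn^L(T)=\Cn(T)\cap\Lang(L)$. The constants
$\top,\bot$ are always available, and FOL includes equality. Structures
interpret all symbols under discussion; in propositional logic they are
truth assignments.

A \emph{property} is a class of structures. We identify sentences and
theories with their classes of models, so that $\land$, $\neg$, $\models$
and $\equiv$ mean intersection, complement, inclusion and equality. For a
set $H$ of symbols, $\exists H\,A$ holds in $M$ if we can turn $M$ into a
model of $A$ by reinterpreting symbols of $H$, keeping the universe. We
put $\forall H\,A=\neg\exists H\,\neg A$. For a sentence $A$ and finite
$H$ these are the usual second-order quantifiers. Since reinterpreting a
symbol does not affect sentences that omit it,
\begin{equation}\label{eq:forget}
 A\models\varphi\iff\exists H\,A\models\varphi
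 \qquad\text{whenever }L(\varphi)\cap H=\emptyset .
\end{equation}

\section{Circumscription}

\subsection{McCarthy's Circumscription: Overview}

Circumscription \cite{McC,Lif} minimizes a set $P$ of predicates while a
set $Q$ of symbols varies. A structure $N$ is \emph{below} $M$ if it
arises from $M$ by strictly shrinking $P$ and reinterpreting $Q$ at will.
Here strict shrinking means that no predicate of $P$ gains a tuple and at
least one loses a tuple; a propositional letter shrinks by becoming
false. The universe and all other symbols stay fixed.

Let $\up A$ hold in $M$ if some model of $A$ is below $M$. For a sentence
$A$ and finite $P,Q$, this is
$\exists p,q\,(p<P\land A(p,q))$. The minimal models of $A$ form the
property
\[
 \Circ[A;P;Q]\ =\ A\land\neg\up A .
\]
Thus $\Circ[T;P;Q]\models\varphi$ means that $\varphi$ holds in all
minimal models of $T$. This is the entailment used in \cite{Amir}, for
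both finite and infinite theories.

\subsection{Model Theory}

There are two ways to restrict a theory to a signature: quantify the
other symbols away, or keep the consequences that omit them. We name the
case in which they agree.

\begin{definition}
Let $T$ be a theory, $L$ a signature and $H=L(T)\setminus L$. We call $T$
\emph{$L$-expandable} if $\Cn^{L\cap L(T)}(T)\equiv\exists H\,T$.
\end{definition}

By (\ref{eq:forget}), the right side always entails the left. The
following standard fact gives the other entailment in two cases.

\begin{lemma}\label{lem:expand}
Let $M\models\Cn^{L\cap L(T)}(T)$. If $M$ is a truth assignment or a
finite structure, then $M\models\exists H\,T$. In particular, every
propositional theory is $L$-expandable for every $L$.
\end{lemma}

\begin{proof}
Let $\Delta$ be the set of sentences over $L\cap L(T)$ true in $M$. The
theory $T$ refutes no finite conjunction from $\Delta$, so by compactness
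$T\cup\Delta$ has a model $N$. If $M$ is a truth assignment, $N$ agrees
with it on $L\cap L(T)$. If $M$ is finite we may assume the same, since a
structure elementarily equivalent to a finite one is isomorphic to it
\cite{CK}. Now copy the values of $H$ from $N$ to $M$.
\end{proof}

\subsection{Interpolation in Circumscription}

Our main theorem says that $\exists H\,T$ is always an interpolant. It
follows from $T$ and depends only on the shared symbols, but in FOL it
need not be first-order.

\begin{theorem}[Interpolation by Quantification]\label{thm:main}
Let $T$ be a propositional or first-order theory, $L\supseteq P$ a
signature, $H=L(T)\setminus L$, and $\gamma\equiv\exists H\,T$. For every
theory $T_1\subseteq\Lang(L)$ and every $\varphi\in\Lang(L)$,
\begin{equation}\label{eq:two}
 \Circ[T_1\land T;P;Q]\models\varphi
 \quad\Longrightarrow\quad
 \Circ[T_1\land\gamma;P;Q]\models\varphi .
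\end{equation}
If $H\subseteq Q$, the converse holds as well.
\end{theorem}

\begin{proof}
Put $A=T_1\land T$. As $T_1$ omits $H$, we have
$T_1\land\gamma\equiv\exists H\,A$. As $H\cap P=\emptyset$, we have
$\up\exists H\,A\equiv\exists H\,\up A$: both say that a model of $A$ can
be reached by strictly shrinking $P$ and reinterpreting $Q\cup H$. Hence
\begin{align*}
 \Circ[\exists H\,A;P;Q]
 &\ \equiv\ \exists H\,A\ \land\ \forall H\,\neg\up A\\
 &\ \models\ \exists H\,(A\land\neg\up A)
  \ \equiv\ \exists H\,\Circ[A;P;Q].
\end{align*}
If $H\subseteq Q$, then $\up A$ does not depend on $H$, so the middle
step is an equivalence. By (\ref{eq:forget}), the last property entails
$\varphi$ iff $\Circ[A;P;Q]$ does.
\end{proof}

\begin{corollary}[Interpolation for Circumscription]\label{cor:amir}
Let $T,L,H$ be as above, and let $\gamma$ be a set of sentences
equivalent to $\Cn^{L\cap L(T)}(T)$. Then $T\models\gamma$, and the
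conclusions of Theorem~\ref{thm:main} hold for this $\gamma$ in each of
the following settings:
\begin{enumerate}
\item propositional logic;
\item FOL, if $T$ is $L$-expandable;
\item FOL, if entailment from a circumscription is evaluated over finite
      structures only.
\end{enumerate}
\end{corollary}

\begin{proof}
By the definition or by Lemma~\ref{lem:expand}, $\gamma$ and
$\exists H\,T$ agree on the structures considered. In the third setting,
note that neither $\up$ nor $\exists H$ changes the universe.
\end{proof}

In each setting, Amir's five theorems are special cases.
Theorems A3.7, A3.9 and A3.10 are the case $L=L(T_1)$. With
$T_1=\emptyset$, Theorem~A3.8 is the case $L=L(\varphi)\cup P$, and
Theorem~A3.11 is the case $L=L_2\cup P$ for a query signature $L_2$. His
hypothesis for the converse, $L(T)\subseteq P\cup Q$, implies ours. In
propositional logic $\gamma$ can be taken to be one formula whenever
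$L\cap L(T)$ is finite.

\subsection{The First-Order Case}

The proofs of Theorems A3.7 and A3.9 pass from a model to an elementary
extension, and then treat the two as having the same interpretation of
$L(T_1)$. The extension may have a larger universe, however, and
circumscription compares only structures with the same universe. We now
show that this gap cannot be closed.

Let $\prec$ be a binary predicate, $R,Z$ unary predicates, and $p$ a
propositional letter.\footnote{To avoid nullary predicates, replace $p$
by $\exists x\,S(x)$ and minimize $S$. In the two models on $\mathbb N$
below, take $S=\{0\}$.} The sentence
\[
 I(R)\ =\ \exists x\,R(x)\ \land\
 \forall x\,\bigl(R(x)\Rightarrow\exists y\,(R(y)\land y\prec x)\bigr)
\]
is false for every $R$ when $\prec$ is the usual order on $\mathbb N$.
The next lemma is the textbook reason why first-order sentences without
$R$ cannot detect this.

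\begin{lemma}\label{lem:order}
If $\prec$ is an infinite strict linear order in $M$, then some model of
$I(R)$ satisfies the same $R$-free first-order sentences as $M$.
\end{lemma}

\begin{proof}
To the $R$-free theory of $M$ add $c_{n+1}\prec c_n$ for all
$n\in\mathbb N$, with new constants $c_n$. Every finite subset is
satisfiable in $M$. Take a model of the whole set, and let $R$ consist of
the values of the $c_n$.
\end{proof}

\begin{theorem}[Failure of the Forward Direction]\label{thm:false1}
Let $T=I(R)\land(p\lor I(Z))$. Then $\Circ[T;p;Z]\models I(Z)$, but
$\Circ[\gamma;p;Z]\not\models I(Z)$ for every set $\gamma$ of $R$-free
first-order consequences of $T$.
\end{theorem}

\begin{proof}
A model of $T\land p$ is not minimal, because we can make $p$ false and
give $Z$ the value of $R$. So the minimal models of $T$ satisfy $I(Z)$.

Let $M$ be $\mathbb N$ with its usual order, $p$ true and $R,Z$ empty.
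The structure given by Lemma~\ref{lem:order} satisfies $I(R)\land p$,
hence $T$, hence $\gamma$. Therefore $M\models\gamma$. Either $M$ is a
minimal model of $\gamma$, or some model of $\gamma$ is below it; such a
model makes $p$ false and so is minimal. In both cases $\gamma$ has a
minimal model with the usual order on $\mathbb N$, and $I(Z)$ fails
there.
\end{proof}

Since $R$ is neither minimized nor in the query, this refutes
Theorem~A3.8 in FOL, and with it Theorem~A3.7.

\begin{theorem}[Failure of the Converse]\label{thm:false2}
Let $\lambda$ say that $\prec$ is a strict linear order with no greatest
element. Put
\[
 T=\lambda\land(p\lor I(R)),\quad P=\{p,\prec\},\quad Q=\{R\},\quad
 \varphi=\neg(\lambda\land p).
\]
Then $\Circ[\gamma;P;Q]\models\varphi$ for every set $\gamma$ of $R$-free
first-order consequences of $T$, but $\Circ[T;P;Q]\not\models\varphi$.
\end{theorem}

\begin{proof}
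Since $\lambda\land I(R)\models T$, Lemma~\ref{lem:order} gives
$\lambda\models\gamma$. So a model of $\lambda\land p$ is never a minimal
model of $\gamma$, as we can make $p$ false. This proves the first claim.

For the second, take $\mathbb N$ with its usual order, $p$ true and $R$
empty. This satisfies $T\land\neg\varphi$. A model of $T$ below it has
the same order, because no proper subrelation of a linear order linearly
orders the same set. That model would have to satisfy $\neg p$, and hence
$I(R)$, which is impossible. So our structure is minimal.
\end{proof}

Here $L(T)=P\cup Q$. Taking $L_2=P$ refutes Theorem~A3.11 in FOL. Taking
$T_1$ to be a tautology with signature $P$ refutes Theorems A3.9
and~A3.10.

Finally, expandability is exactly the hypothesis under which
(\ref{eq:two}) holds for all accompanying theories. These may be
infinite, as in Theorem~A3.7.

\begin{theorem}[Necessity of Expandability]\label{thm:exact}
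Let $T$ be a first-order theory, $L_0\subseteq L(T)$ and
$\gamma=\Cn^{L_0}(T)$. Then $T$ is $L_0$-expandable iff (\ref{eq:two})
holds for every theory $T_1$ with $L(T_1)\cap L(T)=L_0$, all
$P\subseteq L(T_1)$, all $Q$, and all $\varphi\in\Lang(T_1)$.
\end{theorem}

\begin{proof}
Corollary~\ref{cor:amir} gives one direction. For the other, let $M$
satisfy $\gamma$ but not $\exists H\,T$, where $H=L(T)\setminus L_0$.
Name each element $a$ of $M$ by a new constant $c_a$, let $P$ be a new
unary predicate, and let $Q=\emptyset$. Let $T_1$ consist of all the
sentences $P(c_a)$, together with the atomic and negated atomic sentences
over $L_0$ and the new constants that hold in $M$.

In a minimal model $N$ of $T_1\land T$, the predicate $P$ consists
exactly of the elements $c_a^N$. If these exhausted $N$, then
$a\mapsto c_a^N$ would be an isomorphism of the $L_0$-reducts, giving
$M\models\exists H\,T$. Hence
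$\Circ[T_1\land T;P;Q]\models\exists x\,\neg P(x)$. But $M$, with $P$
true everywhere, is a minimal model of $T_1\land\gamma$.
\end{proof}

\section{Default Logic}\label{sec:dl}

As in \cite{Amir}, default theories are finite and propositional.

\subsection{Reiter's Default Logic: Overview}

A default theory $\langle W,D\rangle$ \cite{Reiter} has facts $W$ and
defaults $\frac{\alpha:\beta_1,\dots,\beta_n}{\delta}$. We write
$\cons(D)$ for the set of consequents $\delta$. For a set $S$ of
formulae, call a set $Y$ \emph{$S$-closed} if, for each default,
\[
 W\cup Y\models\alpha\ \text{ and }\
 \neg\beta_1,\dots,\neg\beta_n\notin S
 \quad\text{imply}\quad\delta\in Y .
\]
Reiter's $\Gamma(S)$ is the least deductively closed, $S$-closed superset
of $W$, and the \emph{extensions} are the fixed points of $\Gamma$. We
write $W\nm_D\varphi$ if all extensions contain $\varphi$.

Intersections of $S$-closed sets are $S$-closed, so there is a least one,
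$Y_S\subseteq\cons(D)$. The set $\Cn(W\cup Y_S)$ is $S$-closed too, and
therefore equals $\Gamma(S)$. Thus the extensions are the sets
$\Cn(W\cup X)$ with $X=Y_{\Cn(W\cup X)}$. We call such an $X$ a
\emph{generator}.

\subsection{Interpolation in Default Logic}

The following is Theorem~A4.2. The interpolants are Amir's. We shorten
the verification by noting that the definition of a generator consults
$W$ only through entailments between formulae of $\Lang(D)$.

\begin{theorem}[Cautious Interpolation for Defaults]
Let $\langle W,D\rangle$ be a finite propositional default theory with
$W\nm_D\varphi$. There are formulae
$\gamma_1\in\Lang(W)\cap\Lang(D\cup\{\varphi\})$ and
$\gamma_2\in\Lang(W\cup D)\cap\Lang(\varphi)$ such that
\[
 W\models\gamma_1,\quad \gamma_1\nm_D\gamma_2,\quad
 \gamma_2\models\varphi,\quad W\nm_D\gamma_2,\quad
 \gamma_1\nm_D\varphi .
\]
\end{theorem}

\begin{proof}
Let $L=L(D)\cup L(\varphi)$. Lemma~\ref{lem:expand} gives a formula
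$\gamma_1\equiv\exists(L(W)\setminus L)\,W$ over $L\cap L(W)$. For
$X\subseteq\cons(D)$ and $\psi\in\Lang(L)$, applying (\ref{eq:forget}) to
$\bigwedge X\Rightarrow\psi$ gives
\[
 W\cup X\models\psi\iff\{\gamma_1\}\cup X\models\psi .
\]
So $\langle W,D\rangle$ and $\langle\{\gamma_1\},D\rangle$ have the same
generators, and then the same cautious consequences in $\Lang(L)$.

Let $\Lambda$ be the disjunction of $\bigwedge(W\cup X)$ over all
generators $X$, so that $W\nm_D\psi$ iff $\Lambda\models\psi$. Take
$\gamma_2\equiv\exists(L(\Lambda)\setminus L(\varphi))\,\Lambda$ over
$L(\Lambda)\cap L(\varphi)$. Then $W\nm_D\gamma_2$, and
$\gamma_2\models\varphi$ by (\ref{eq:forget}). Both $\gamma_2$ and
$\varphi$ lie in $\Lang(L)$, so they are cautious consequences of
$\gamma_1$ as well.
\end{proof}

Since $\gamma_2\models\varphi$ implies $\gamma_2\nm_D\varphi$, we also
get Corollary~A4.4.

The brave counterpart, Corollary~A4.7, fails as stated. Take
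$W_1=\emptyset$, $D_1=\{\frac{a:b}{b}\}$, $W_2=\{a\}$ and
$D_2=\{\frac{b:c}{c}\}$. Its hypothesis holds, since the consequent $c$
of $D_2$ does not occur in $\langle W_1,D_1\rangle$. The union of the two
theories yields $c$. But the first theory yields only tautologies, and
adding a tautology to the second does not yield $c$. Amir derives his
brave theorem for logic programs from this corollary, so we prove that
theorem directly.

\section{Logic Programs}\label{sec:lp}

A \emph{program} $\Pi$ \cite{GL} is a finite set of rules
\[
 l_1\mid\dots\mid l_k\leftarrow
 a_1,\dots,a_m,\ \mathit{not}\ b_1,\dots,\mathit{not}\ b_n
\]
built from propositional literals. The sets $\head(\Pi)$ and
$\body(\Pi)$ collect the literals on the left and right sides of its
rules. For a set $X$ of literals, the \emph{reduct} $\Pi^X$ drops the
rules with some $b_j\in X$ and erases the $\mathit{not}$-parts of the
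others. A set is \emph{closed} under $\Pi^X$ if it contains some $l_i$ of
each rule whose $a_j$ it all contains. An \emph{answer set} is a
consistent set $X$ that is minimal among the sets closed under $\Pi^X$.

We write $\Pi\nm^b\varphi$ if $\varphi$ holds in some answer set $X$. One
may read this as $X\models\varphi$ or, without classical negation, as
truth in the assignment given by $X$. In either reading only the literals
of $X$ over $L(\varphi)$ matter. A conjunction of literals is added to a
program as a set of facts.

The next result is Theorem~A5.2. The argument is in the spirit of the
splitting theorem of Lifschitz and Turner \cite{LT}, but does not use it,
and the two programs may share head literals.

\begin{theorem}[Brave Interpolation for Answer Sets]
Let $\Pi_1,\Pi_2$ be programs with
$\head(\Pi_2)\cap\body(\Pi_1)=\emptyset$, and let
$\varphi\in\Lang(\Pi_2)$. If $\Pi_1\cup\Pi_2\nm^b\varphi$, then some
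conjunction of literals $\gamma\in\Lang(\Pi_1)\cap\Lang(\Pi_2)$ satisfies
$\Pi_1\nm^b\gamma$ and $\Pi_2\cup\gamma\nm^b\varphi$.
\end{theorem}

\begin{proof}
Let $X$ be an answer set of $\Pi_1\cup\Pi_2$ in which $\varphi$ holds.
Choose a minimal $Y\subseteq X$ closed under $\Pi_1^X$; minimality gives
$Y\subseteq\head(\Pi_1)$. By the hypothesis, adding literals of
$\head(\Pi_2)$ to $Y$ preserves closure under $\Pi_1^X$. Thus the subset
$Y\cup(X\cap\head(\Pi_2))$ of $X$ is closed under both reducts, and so
equals $X$. It follows that every set between $Y$ and $X$ is closed under
$\Pi_1^X$. It also follows that $\Pi_1^Y=\Pi_1^X$, so $Y$ is an answer
set of $\Pi_1$.

Let $K$ be the set of literals over $L(\Pi_2)$, and put
$\gamma=\bigwedge(Y\cap K)$. It suffices to show that $X\cap K$ is an
answer set of $\Pi_2\cup\gamma$. It is closed under the corresponding
reduct, which is $\Pi_2^X\cup\gamma$. Suppose that $Z\subseteq X\cap K$
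is closed under this reduct too. Then $(Y\cup Z)\cap K=Z$, so $Y\cup Z$
is closed under $\Pi_2^X$. It lies between $Y$ and $X$, so it is closed
under $\Pi_1^X$. Hence $Y\cup Z=X$ and $Z=X\cap K$.
\end{proof}

The definition recalled in \cite{Amir} also allows the inconsistent set
of all literals as an answer set. The theorem fails if that set counts
for brave entailment. For $\Pi_1=\{a\leftarrow\mathit{not}\ a\}$ and
$\Pi_2=\{b\leftarrow,\ \neg b\leftarrow\}$ it is an answer set of the
union, while $\Pi_1$ has no answer set at all.

\section{Summary}

Quantifying away symbols that are not minimized commutes with asking for
a smaller model. This one fact gives Amir's interpolation theorems for
circumscription whenever the quantified theory is equivalent to its set
of consequences, and so throughout propositional logic. Without that
hypothesis both directions can fail in FOL. His main theorems for finite
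propositional default theories and logic programs also have short direct
proofs, the latter for consistent answer sets.

Theorem~\ref{thm:exact} allows infinite accompanying theories and varying
choices of $P$ and $Q$. We leave open which first-order theories satisfy
(\ref{eq:main}) for all queries when $P$ and $Q$ are fixed in advance.

\end{document}
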